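# On a Short Proof of the Smoothness of the Dual Function for Strongly Convex Problems with One Functional Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a $\mu$-strongly convex function on a compact convex set under one convex $M$-Lipschitz constraint. Stonyakin, Alkousa, Titov and Piskunova base their dichotomy methods for this problem on the theorem that the dual function has an $M^2/\mu$-Lipschitz derivative. We give a simpler proof, with the same constant. The main idea is that adding $M^2\lambda^2/(2\mu)$ to the Lagrangian makes it jointly convex in the point and the multiplier $\lambda$. The proof uses no minimizers, optimality conditions or Danskin theorem, and it applies to any convex set in a normed space when the dual function is finite. Under the Slater condition, and with sufficiently accurate auxiliary solutions, we also derive the convergence estimates of the methods.

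**Keywords:** Functional constraint · Strongly convex function · Dual function · Joint convexity · Lipschitz-continuous derivative · Dichotomy method

## 1 Introduction

A convex problem with one functional constraint,

$$\min\{f(x):\ x\in Q,\ g(x)\le 0\},\tag{1}$$

has a one-dimensional dual, which can be solved by dichotomy. In [11] two such methods were studied for a compact convex set $Q$, a $\mu$-strongly convex objective $f$ and a convex $M$-Lipschitz constraint $g$. Their analysis rests on [11, Theorem 2]: the derivative of the dual function is Lipschitz-continuous with constant $M^2/\mu$.

For affine $g$ this is a theorem of Nesterov [9, Theorem 1]. Twice differentiable data were treated by Necoara and Nedelcu [8, Lemma 2.1], and non-smooth data by Yu and Neely [13, Lemma 7]. The last proof is the simplest one we know. Like the proof in [11], it estimates how the minimizer of the Lagrangian moves with the multiplier and then applies the Danskin theorem. The same scheme appears in [5] and, for conjugate functions, in the recent lectures [3].

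In this paper we work with the values of the dual function only. This function is concave, and we show that adding a parabola makes it convex. The first property says that its slope does not increase. The second says that its slope cannot decrease faster than at the rate $M^2/\mu$.

The tools are classical. The link between two-sided convexity bounds and Lipschitz gradients goes back at least to Lasry and Lions [7] and to Hiriart-Urruty and Plazanet [6]. Passing directly from a Jensen-type inequality for a function to the reverse inequality for its conjugate, which corresponds to linear $g$, belongs to the theory of uniformly convex functions [1, 14]. Semiconvexity of value functions is obtained in a similar way in optimal control [4, Sect. 3.3]. Our contribution is to apply this approach to a nonlinear, non-smooth constraint, for which one completed square gives the exact constant. We have not seen this proof elsewhere.

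Section 2 fixes the notation. Section 3 contains the proof and its consequences for the methods, and Sect. 4 compares it with the earlier proofs. The results are as follows.

- We prove [11, Theorem 2], including the differentiability of the dual function, from the definitions and elementary properties of convex functions of one variable (Theorem 1).
- Under the Slater condition, with auxiliary problems solved to accuracy of order $\varepsilon^2$ in value, the methods stop after $O(\log\frac1\varepsilon)$ iterations (Theorem 2). The second method also needs a zero of the derivative of the dual function in the initial interval.
- Under the same conditions we recover the complexity orders of [11]: $O(\varepsilon^{-2}\log\frac1\varepsilon)$ for Lipschitz-continuous functions, and $O(\log^2\frac1\varepsilon)$ for smooth or composite ones (Corollary 1).

## 2 Problem Statement

Let $Q$ be a nonempty convex subset of a real normed space, and let $f,g:Q\to\mathbb R$. We assume that $g$ is convex and that, for some $\mu,M>0$, all $x_1,x_2\in Q$ and all $\alpha\in[0,1]$,

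$$f(\alpha x_1+(1-\alpha)x_2)\le \alpha f(x_1)+(1-\alpha)f(x_2)-\alpha(1-\alpha)\frac{\mu}{2}\|x_1-x_2\|^2,\tag{2}$$

$$|g(x_1)-g(x_2)|\le M\|x_1-x_2\|.\tag{3}$$

For $\lambda\ge0$ put

$$F_\lambda(x)=f(x)+\lambda g(x),\qquad \varphi(\lambda)=\inf_{x\in Q}F_\lambda(x),\qquad L=\frac{M^2}{\mu}.$$

The dual problem is to maximize $\varphi$ on $[0,\infty)$. Derivatives at $\lambda=0$ are right derivatives.

Everywhere except in Theorem 1 we also adopt the remaining assumptions of [11]: the space is finite-dimensional and Euclidean, $Q$ is compact, and $f$ is Lipschitz-continuous with constant $M_f$. Then $\varphi$ is finite, and $F_\lambda$ has a unique minimizer $x(\lambda)$. A point $x\in Q$ is called a *$\delta$-solution for $\lambda$* if $F_\lambda(x)\le\varphi(\lambda)+\delta$.

## 3 Algorithms, Smoothness of the Dual Function and the Rate of Convergence

The two methods of [11] can be written together. Put $w(\lambda)=\lambda$ for Algorithm 1 and $w(\lambda)=1$ for Algorithm 2.

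**Algorithms 1 and 2**

```
Require: initial interval [0, Λ]; accuracies ε, δ > 0.
for N = 1, 2, ... do
    λ_N := the midpoint of the current interval;
    x_N := a δ-solution for λ_N;
    if w(λ_N)|g(x_N)| ≤ ε then stop;
    if g(x_N) > 0 then keep the right half, else keep the left half.
Ensure: λ_N and x_N.
```

### 3.1 The Initial Interval

For the algorithms we assume the Slater condition: $g(\bar x)=-\gamma<0$ for some $\bar x\in Q$. Fix $\Lambda>0$ with $\Lambda\ge(f(\bar x)-\varphi(0))/\gamma$. For $\lambda>\Lambda$ we have $\varphi(\lambda)\le f(\bar x)-\lambda\gamma<\varphi(0)$. Since $\varphi$ is continuous by Theorem 1 below, the dual problem has a solution $\lambda^*\in[0,\Lambda]$.

### 3.2 Smoothness of the Dual Function

The following statement contains [11, Theorem 2].

**Theorem 1.** *Let $Q$ be a nonempty convex subset of a real normed space. Let $f$ satisfy (2), let $g$ be convex and satisfy (3), and let $\varphi$ be finite on $[0,\infty)$. Then $\varphi$ is differentiable on $[0,\infty)$, and*

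$$0\le\varphi'(\lambda_1)-\varphi'(\lambda_2)\le \frac{M^2}{\mu}(\lambda_2-\lambda_1)\qquad\text{for } 0\le\lambda_1\le\lambda_2.\tag{4}$$

*Proof.* The function $H(x,\lambda)=f(x)+\lambda g(x)+\frac L2\lambda^2$ is convex on $Q\times[0,\infty)$. Indeed, let $(x,\lambda)=\alpha(x_1,\lambda_1)+(1-\alpha)(x_2,\lambda_2)$, and put $r=\|x_1-x_2\|$, $s=\lambda_1-\lambda_2$. Apply the identity

$$\alpha a_1b_1+(1-\alpha)a_2b_2=\big(\alpha a_1+(1-\alpha)a_2\big)\big(\alpha b_1+(1-\alpha)b_2\big)+\alpha(1-\alpha)(a_1-a_2)(b_1-b_2)$$

to the products $\lambda_i\, g(x_i)$ and $\lambda_i\,\lambda_i$. By (2), the convexity of $\lambda g$, and then (3),

$$
\begin{aligned}
\alpha H(x_1,\lambda_1)+(1-\alpha)H(x_2,\lambda_2)-H(x,\lambda)
&\ge\alpha(1-\alpha)\Big[\frac\mu2r^2+s\big(g(x_1)-g(x_2)\big)+\frac L2s^2\Big]\\
&\ge\alpha(1-\alpha)\frac{(\mu r-M|s|)^2}{2\mu}\ \ge\ 0.
\end{aligned}\tag{5}
$$

Taking infima over $x_1$ and $x_2$ shows that $\psi(\lambda)=\inf_xH(x,\lambda)=\varphi(\lambda)+\frac L2\lambda^2$ is convex. On the other hand, $\varphi$ is concave, as an infimum of affine functions.

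At $\lambda>0$ the concavity of $\varphi$ gives $\varphi'_-\ge\varphi'_+$, and the convexity of $\psi$ gives $\varphi'_-\le\varphi'_+$. At $\lambda=0$ the same two properties give $\varphi'_+>-\infty$ and $\varphi'_+<+\infty$. So $\varphi$ is differentiable. Finally, $\varphi'$ is nonincreasing and $\psi'=\varphi'+L\lambda$ is nondecreasing, which is (4). $\square$

*Remark 1.* The constant is exact. For $Q=[-1,1]$, $f(x)=\mu x^2/2$ and $g(x)=Mx$, we have $\varphi(\lambda)=-L\lambda^2/2$ on $[0,\mu/M]$.

The proof of the main theorem is now complete. The rest of this section applies it to the algorithms.

### 3.3 Estimates of the Accuracy and of the Number of Iterations

The formula for $\varphi'$, which [11] takes from the Danskin theorem, now follows from Theorem 1. We include an estimate for inexact solutions. Such estimates are standard; see [12, Lemma 3.3].

**Lemma 1.** *For every $\lambda\ge0$ we have $\varphi'(\lambda)=g(x(\lambda))$. If $x$ is a $\delta$-solution for $\lambda$, then*

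$$|g(x)-\varphi'(\lambda)|\le2\sqrt{L\delta}.\tag{6}$$

*Proof.* Let $\lambda>0$. The differentiable function $\nu\mapsto F_\nu(x(\lambda))-\varphi(\nu)$ is nonnegative and vanishes at $\nu=\lambda$. Its derivative there is therefore zero, which gives the formula. Next,

$$\varphi(\lambda)\le F_\lambda\Big(\frac{x+x(\lambda)}2\Big)\le\varphi(\lambda)+\frac\delta2-\frac\mu8\|x-x(\lambda)\|^2 .$$

Thus $\|x-x(\lambda)\|\le2\sqrt{\delta/\mu}$, and (6) follows from (3).

Now apply (6) to $x=x(0)$ with $\delta=F_\lambda(x(0))-\varphi(\lambda)$, and let $\lambda\downarrow0$. Then $\delta\to0$ and $\varphi'(\lambda)\to\varphi'(0)$, so $\varphi'(0)=g(x(0))$. The same midpoint estimate then gives (6) at $\lambda=0$. $\square$

Let $f^*$ denote the optimal value of (1).

**Theorem 2.** *Let the Slater condition hold, and let $\Lambda,\lambda^*$ be as in Subsect. 3.1. For Algorithm 1 put $W=\Lambda$ and $C=|\varphi'(0)|+L\Lambda$. For Algorithm 2 assume that $\varphi'(\lambda^*)=0$, and put $W=1$ and $C=L$. If $\delta\le\varepsilon^2/(16LW^2)$, then the algorithm stops after at most*

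$$\max\Big\{1,\Big\lceil\log_2\frac{2C\Lambda}{\varepsilon}\Big\rceil\Big\}$$

*iterations. Its output satisfies*

$$f(x_N)-f^*\le\varepsilon+\delta,\qquad g(x_N)\le\varepsilon/\lambda_N\qquad\text{(Algorithm 1)},$$

$$f(x_N)-f^*\le\lambda_N\varepsilon+\delta,\qquad g(x_N)\le\varepsilon\qquad\text{(Algorithm 2)}.$$

*Proof.* Either $\varphi'(\lambda^*)=0$ or $\lambda^*=0$. Hence Theorem 1 gives

$$w(\lambda)|\varphi'(\lambda)|\le C|\lambda-\lambda^*|\qquad\text{for }\lambda\in[0,\Lambda].\tag{7}$$

For Algorithm 2 this is immediate. For Algorithm 1 it follows from

$$\lambda\varphi'(\lambda)=\lambda\big(\varphi'(\lambda)-\varphi'(\lambda^*)\big)+(\lambda-\lambda^*)\varphi'(\lambda^*).$$

By (6) and the choice of $\delta$, we have $w(\lambda_N)|g(x_N)-\varphi'(\lambda_N)|\le\varepsilon/2$. So whenever the stopping test fails, $\varphi'(\lambda_N)$ has the sign of $g(x_N)$, and $w(\lambda_N)|\varphi'(\lambda_N)|>\varepsilon/2$. By concavity, the retained half always contains $\lambda^*$, so $|\lambda_N-\lambda^*|\le2^{-N}\Lambda$. In view of (7), the test can fail at iteration $N$ only if $\varepsilon/2<2^{-N}C\Lambda$. This proves the bound on the number of iterations.

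Finally, $f(x_N)+\lambda_Ng(x_N)\le\varphi(\lambda_N)+\delta\le f^*+\delta$ by weak duality. Together with the stopping test, this gives the accuracy estimates. $\square$

*Remark 2.* The restriction on $\delta$ ensures that an inexact solution never selects the wrong half, a point not discussed in [11]. It corresponds to an error of order $\varepsilon$ in the argument, which is the order used in the complexity estimates there.

### 3.4 Complexity for Lipschitz-Continuous, Composite and Smooth Functionals

In the next statement the data of the problem are fixed and $\varepsilon\to0$.

**Corollary 1.** *Under the assumptions of Theorem 2, take $\delta=\varepsilon^2/(16LW^2)$.*

*(a) If subgradients of $f$ and $g$ with norms at most $M_f$ and $M$ are available, then $O(\varepsilon^{-2}\log\frac1\varepsilon)$ projected subgradient steps suffice in total.*

*(b) If both $f$ and $g$ have Lipschitz-continuous gradients, then $O(\log^2\frac1\varepsilon)$ projected gradient steps suffice in total. If only one of them does, the same bound holds for exact composite gradient steps, in which the other function is not linearized.*

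*Proof.* By Theorem 2, it is enough to bound the cost of one $\delta$-solution, uniformly in $\lambda\in[0,\Lambda]$. Put $B=M_f+\Lambda M$.

(a) We use [2, Theorem 3.9]. For a $\mu$-strongly convex function with subgradients bounded by $B$, it states that a weighted average of $k$ projected subgradient iterates, with step sizes $2/(\mu(j+1))$, has error at most $2B^2/(\mu(k+1))$ in value. So $O(1/\delta)$ steps are enough.

(b) We follow the standard argument for composite problems [10]. Write $F_\lambda=p+q$, where $p$ collects the smooth terms and $q$ is the remaining term, or zero. The gradient of $p$ has a Lipschitz constant $\beta>0$ that can be chosen independently of $\lambda\in[0,\Lambda]$. A step from $y$ returns the minimizer $y^+$ over $Q$ of

$$m(u)=p(y)+\langle\nabla p(y),u-y\rangle+\frac\beta2\|u-y\|^2+q(u).$$

By the smoothness and convexity of $p$, we have $F_\lambda(u)\le m(u)\le F_\lambda(u)+\frac\beta2\|u-y\|^2$. Take $u=(1-\theta)y+\theta x(\lambda)$ with $\theta=\mu/(\mu+\beta)$. Since $\beta\theta^2=\mu\theta(1-\theta)$, strong convexity gives

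$$F_\lambda(y^+)\le m(u)\le(1-\theta)F_\lambda(y)+\theta\varphi(\lambda).$$

Thus each step multiplies the error by at most $1-\theta$. The initial error is at most $B\operatorname{diam}Q$, so $O(\log\frac1\delta)$ steps are enough. $\square$

## 4 Comparison with Earlier Proofs

The proof of Yu and Neely [13] has four ingredients:

1. the existence and uniqueness of $x(\lambda)$;
2. the quadratic growth of $F_\lambda$ around $x(\lambda)$, obtained from a subgradient optimality condition;
3. the bound $\|x(\lambda_1)-x(\lambda_2)\|\le\frac M\mu|\lambda_1-\lambda_2|$, obtained by adding two growth inequalities;
4. the Danskin theorem, which turns this bound into a statement about $\varphi$.

The proof in [11] follows the same plan, with variational inequalities and the monotonicity of gradients in place of item 2.

This plan can be made more elementary. Item 2 can be derived by a passage to the limit in (2). Item 4 can be replaced by enclosing the difference quotients of $\varphi$ between $g(x(\lambda_1))$ and $g(x(\lambda_2))$. Even then, all four steps have to be carried out, and the Lipschitz condition on $g$ is used twice.

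The proof of Theorem 1 needs none of these four steps. It consists of inequality (5), which uses each hypothesis on $f$ and $g$ once, and the monotonicity of the slopes of a convex function of one variable. Differentiability and the Lipschitz bound come from the same two convexity properties. Since the infimum need not be attained, compactness, completeness and the continuity of $f$ play no role.

The earlier proof does give two things that Theorem 1 does not state: the Lipschitz continuity of $x(\lambda)$, and the case of several multipliers. Neither is part of [11, Theorem 2] or is needed for the estimates above.
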